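# Tight lower bounds on pure dynamic programming for splitting a giant tour: The case of a circular tour and a fixed fleet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bouzid, Aït Haddadene and Salhi proposed a Lagrangian heuristic for splitting a circular giant tour of $n$ customers into exactly $m$ routes of capacity $Q$. In this paper, we study how cheaply the problem can be solved exactly by pure dynamic programming, that is, by circuits of minima and additions. Fix $\varepsilon>0$, take unit demands with $n^{\varepsilon}\le Q\le n^{1/2-\varepsilon}$, and let the unused capacity $s=mQ-n$ lie between $20m$ and $n$. We prove that $\Theta(ns)$ operations are necessary and sufficient. When $s=\Theta(n)$, repeating the usual $O(nm)$ recursion from $Q$ starting points is therefore optimal in this model. For a free fleet and arbitrary demands, the worst-case complexity in the same model is $\Theta(n^{3/2})$, against $O(n)$ when the first customer is given. The lower bounds use no complexity assumption.

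*Keywords:* Vehicle routing; Route-first cluster-second; Dynamic programming; Tropical circuits; Lower bounds

## 1. Introduction

Many routing heuristics first order the customers into a giant tour and then cut this tour into routes. Beasley [1] expressed the second step as a shortest path problem, and dynamic programming has since been the standard way of solving it (see Prins et al. [2]). When the first customer is given, the algorithm of Vidal [3] takes $O(n)$ time for a free fleet and $O(nm)$ time for $m$ vehicles. Gibbons et al. [4] extended the linear bound to further route constraints.

Bouzid et al. [5] studied a version, *Split*$(T)$, with two additional features: the tour is circular, and the number of routes is fixed rather than limited. Their Lagrangian heuristic contains a repair algorithm which finds a feasible split in $O(n(m+h))$ time, where $h$ bounds the route size. An optimal split can be found by running Vidal's recursion from $h$ consecutive starting points, a device familiar from the petal method (see Ryan et al. [6]) and from circle covering (see Atallah et al. [7]). This takes $O(nmh)$ time. These runs work on the same data, so one may hope to merge them and reach optimality at the price which [5] pays for feasibility.

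The usual model for such a question is the $(\min,+)$ circuit, also called a pure dynamic program (see Jerrum and Snir [8] and Jukna [9]). Kluk and Nederlof [10] recently used it for the travelling salesman problem on graphs of small pathwidth. For a cardinality constraint alone, Chatterjee et al. [11] proved a quadratic bound in the related model of layered algebraic branching programs. Such a constraint, however, cannot account for more than $O(nm)$ operations. We know of no earlier superlinear lower bound that is due to the circularity of the tour.

In this study, we show that the runs cannot be merged. With unit demands, so that $h=Q$, and in the range of parameters given in the abstract, the least size of a circuit for *Split*$(T)$ is $\Theta(n(mQ-n))$ (Theorem 2). At any constant load factor in $[1/2,1)$, this is $\Theta(nmh)=\Theta(n^2)$, even when $m$ is only $n^{1/2+\varepsilon}$. Circularity alone costs $\Theta(n^{3/2})$ in the worst case (Theorem 1). On suitable instances, fixing the fleet is polynomially harder than limiting it, and a Lagrangian method is polynomially faster than every pure dynamic program.

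Section 2 describes the model and Section 3 gives the upper bounds. The two lower bounds are proved in Sections 4 and 5. Section 6 compares variants of the problem and Section 7 concludes.

## 2. The split problem and pure dynamic programs

### 2.1. Definitions

The positions of the giant tour $T$ are the elements of $[n]=\{1,\dots,n\}$, read circularly. As in [5], $\delta_i$ is the cost of inserting the depot after position $i$, and $\mathcal C(i)$ is the set of positions $j$ such that $T_{i+1},\dots,T_j$ fit into one vehicle. Each demand lies in $[0,Q]$ and the total demand exceeds $Q$.

A *split* is a nonempty set $S\subseteq[n]$, with cost $\sum_{i\in S}\delta_i$. It is *feasible* if, for each $i\in S$, the next element of $S$ lies in $\mathcal C(i)$. Let $\kappa\ge2$ be the least size of a feasible split and let $\kappa\le m\le n$. *Split*$(T)$ asks for the least cost of a feasible split of size $m$. The *limited problem* allows any size up to $m$ and the *free problem* allows any size.

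With unit demands, $Q$ is an integer and a *window* is a set of $Q$ consecutive positions. A split is then feasible exactly when it meets every window.

A *circuit* starts from $\delta_1,\dots,\delta_n$ and real constants. Each of its gates takes the minimum or the sum of two earlier values, and its *size* is the number of gates. It *solves* a problem if it outputs the optimal value for every $\delta\ge0$. The circuit may depend arbitrarily on the demands, on $Q$ and on $m$.

Our lower bounds also cover circuits which read route costs and are correct for all nonnegative cost matrices. Indeed, if $c(T_i,0)=\delta_i$ and all other travel costs are zero, each route cost is one of the $\delta_i$.

### 2.2. Decomposition of a circuit into boxes

A *box* is a family $\mathcal B$ of feasible splits of size $m$, together with a partition $U_1,U_2,U_3$ of $[n]$, such that
$$(S\setminus U_a)\cup(S'\cap U_a)$$
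is a feasible split of size $m$ for all $S,S'\in\mathcal B$ and all $a$. The positions in $U_a$ have *label* $a$. Two properties follow at once.

**(B1)** The number $m_a=|S\cap U_a|$ is the same for all $S\in\mathcal B$.

**(B2)** With unit demands, if a window contains exactly one element of $S\in\mathcal B$ and exactly one element of $S'\in\mathcal B$, these elements have the same label. Otherwise an exchange would empty the window.

Given a split $S$ and a *marked* subset $S^\circ\subseteq S$, the *share* of the box is $w=|S^\circ\cap U_2|$ if $S\in\mathcal B$ and each of $U_1,U_3$ contains at least one eighth of $S^\circ$. Otherwise $w=0$.

Proposition 1 is a variant of the parse tree method of [8] (see also [9]).

**Proposition 1.** *Suppose that a circuit with $N$ additions solves Split$(T)$, or that it solves the free problem and $m=\kappa$. Then there are $2N$ boxes whose shares add up to at least $|S^\circ|/8$, for every feasible split $S$ of size $m$ and every $S^\circ\subseteq S$ with $|S^\circ|\ge4$.*

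**Proof.** Multiplying $\delta$ by $t$, dividing the output by $t$ and letting $t\to\infty$ shows that all constants can be set to zero.

A *derivation* is a tree obtained by unfolding the circuit from its output, keeping one operand of each minimum and both operands of each sum. Its variable leaves form a multiset of positions, and the output is the least cost of such a multiset. Every such multiset contains a solution of the problem, as is seen by setting $\delta=0$ on it and $\delta=1$ elsewhere. In particular, it has at least $m$ elements. Every feasible split $S$ of size $m$ is then the multiset of some derivation, as is seen by setting $\delta=1$ on $S$ and $\delta=m+1$ elsewhere.

Fix an addition and an order of its operands. Each occurrence of this gate in a derivation of a feasible split of size $m$ gives a triple $(S_1,S_2,S_3)$: the leaves below the first operand, those below the second, and the rest. Exchanging one component between two triples gives two derivations with $2m$ variable leaves in total. Both are therefore feasible splits of size $m$, without repeated positions. Hence no position occurs in component $a$ of one triple and in a different component of another. The triples thus define a box, with unused positions labelled arbitrarily.

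Now put $k=|S^\circ|$ and descend a derivation of $S$. At each sum, enter an operand with the most marked leaves and regard it as the first operand. The number of marked leaves below the current node falls from $k$ to 1, and at most halves at each step. Consider the sums at which it lies in $(k/4,3k/4]$. At each of them, $U_1$ and $U_3$ contain at least $k/8$ marked elements, so the decrease is the share of the corresponding box. These decreases lead from a value above $3k/8$ to a value at most $k/4$. They occur at distinct gates, which proves the claim. □

#### 2.2.1. An illustrative example

Take $n=9$, $m=3$, $Q=4$ and unit demands, with $U_1=\{1,2,3\}$, $U_2=\{4,5,6\}$ and $U_3=\{7,8,9\}$. The expression
$$\min(\delta_1,\delta_2)+\min(\delta_4,\delta_5)+\min(\delta_7,\delta_8)$$
handles a box of eight splits. The feasible split $\{3,6,9\}$ cannot join this box, because an exchange would give $\{1,6,9\}$, which has a route of five customers. Thus, when routes are nearly full, a box nearly determines the split wherever the label changes.

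## 3. Upper bounds

The demands are arbitrary in this section. Unroll the tour onto the integers and let $\varphi(i)$ be the last position compatible with $i$. The map $\varphi$ is nondecreasing, $i<\varphi(i)<i+n$ and $\varphi(i+n)=\varphi(i)+n$.

A *walk* is a sequence $v_0,\dots,v_k$ with $v_{t+1}\le\varphi(v_t)$. It is *closed* if $v_k=v_0+n$, in which case we charge for $v_1,\dots,v_k$. Feasible splits correspond to increasing closed walks. The periodic extension of any closed walk meets every interval $(i,\varphi(i)]$. Its residues therefore form a feasible split of size at most $k$ and of no greater cost.

Given $z_0$, let $z_j=\varphi^j(z_0)$ and call $(z_{j-1},z_j]$ the $j$th *block*. Every feasible split meets the first block, and no closed walk has fewer than $\kappa$ steps. Hence
$$z_{\kappa-1}<z_0+n\le z_{\kappa+1}.$$
In particular, $h_0=\min_i|\mathcal C(i)|\le n/(\kappa-1)$.

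Moreover, if a closed walk of $k$ steps has $v_0\in[z_0,z_1]$ and $v_t$ in block $j$, then
$$j-1\le t\le j+k-\kappa. \tag{1}$$
The first inequality holds because $v_t\le z_{t+1}$. For the second, the walk $z_0,\dots,z_{j-1},v_t,\dots,v_k$ has $j+k-t$ steps and becomes closed when its last term is lowered to $z_0+n$.

**Proposition 2.**

*(i) Split$(T)$ has a circuit of size $O(nh_0(m-\kappa+1))$.*

*(ii) The free problem, and Split$(T)$ with $m=\kappa$, have circuits of size $O(n\min\{\kappa,n/\kappa\})$.*

**Proof.** (i) Try each start $z_0$ in a smallest compatibility set. The least cost of an increasing walk of $t$ steps from $z_0$ to $y$ satisfies
$$D(y,t)=\delta_y+\min\{D(x,t-1):x<y\le\varphi(x)\}.$$
The admissible $x$ form a prefix of the block of $y$ and a suffix of the preceding block. Running prefix and suffix minima give a constant number of gates per state. By (1), only $O(m-\kappa+1)$ values of $t$ are needed in each block.

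(ii) The bound $O(nh_0)=O(n^2/\kappa)$ follows from (i), omitting the counter $t$ for the free problem. We now prove the bound $O(n\kappa)$, with $z_0=0$.

A split with at least $\kappa+2$ elements has two consecutive elements in one of the first $\kappa+1$ blocks. For each such block, one pass of size $O(n)$ finds the cheapest increasing walk from the block to its translate by $n$, charging for both ends. Any such walk can be closed by one more step. This deals with the large splits in the free problem.

Let $k\in\{\kappa,\kappa+1\}$ and $F(x)=\varphi^k(x)-n$. Consider the increasing closed walks of $k$ steps which start in the first block. Their starts satisfy $v_0\le F(v_0)$. Let $x_1$ be the least start and let $x_{j+1}$ be the least start exceeding $F(x_j)$. Group $j$ consists of the walks with $x_j\le v_0\le F(x_j)$. Let $L_{j,t}$ be the set of their values $v_t$, for $0\le t<k$.

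Every element of $L_{j,t}$ is at most $\varphi^t(x_{j+1})$. For $j'\ge j+2$, every element of $L_{j',t}$ exceeds this number, since otherwise its walk would have $v_0\le F(x_{j+1})$. By (1), each integer occurs for at most three values of $t$. Hence $\sum_{j,t}|L_{j,t}|=O(n)$.

A walk in group $j$ has $v_0\ge x_j$ and $v_k\le\varphi^k(x_j)$. For some $t$, it therefore satisfies
$$v_t\ge\varphi^t(x_j)\quad\text{and}\quad v_{t+1}\le\varphi^{t+1}(x_j).$$
These two conditions imply the constraint $v_{t+1}\le\varphi(v_t)$. Substituting them for that constraint opens the cycle of constraints into a chain, which suffix minima solve with $O(\sum_{t'}|L_{j,t'}|)$ gates. Trying all $j$ and $t$ takes $O(n\kappa)$ gates. For *Split*$(T)$ with $m=\kappa$, only the case $k=\kappa$ is used. □

## 4. The cost of circularity

To apply Proposition 1, we choose a random split for which every box has a small expected share.

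**Theorem 1.** *Take unit demands, $10\le m<Q$ and $n=m(Q-1)$. The least size of a circuit for the free problem, and also for Split$(T)$, is $\Theta(nm)$. Over arbitrary demands, the free problem always has a circuit of size $O(n^{3/2})$, and this order is attained whenever $n\ge100$ is a square.*

**Proof.** Here $\kappa=\lceil n/Q\rceil=m$. By Proposition 2, it suffices to prove the bound $\Omega(nm)$. The last claim then follows with $m=Q-1$.

Put $p=Q-1$. Choose $o\in[p/4,p/2]$ and $\alpha,\beta\in[0,m/10]$ uniformly and independently. Let
$$g(t)=o+\alpha\cos\frac{2\pi t}{m}+\beta\sin\frac{2\pi t}{m},\qquad f(t)=\lfloor g(t)\rfloor .$$
Then $1\le f(t)\le p-1$ and $|f(t+1)-f(t)|\le1$. Thus $S=\{tp+f(t):0\le t<m\}$ is feasible. We mark all its elements.

Fix a box with $m_1,m_3\ge m/8$ and $d=m_2\ge1$, since other boxes have share zero. The window $[tp,tp+p]$ contains only the element of index $t$. By (B2), the label of that element is the same for all outcomes in the box.

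Call $t$ a *switch* if the indices $t$ and $t+1$, taken modulo $m$, have different labels. For two outcomes $f,f'$ in the box, an exchange at a switch gives $f'(t+1)\le f(t)+1$, and so $f'(t)\le f(t)+2$. Membership of the box therefore confines $g(t)$ to an interval of length 3 at every switch.

Let $t_1,t_2$ be switches at the greatest circular distance $\Delta$. At least $m-2\Delta$ consecutive indices have the same label, so $\Delta\ge m/16$. Let $t_3$ be a switch at the greatest distance $\Delta'$ from $\{t_1,t_2\}$. Apart from at most $4\Delta'$ indices near $t_1$ and $t_2$, at most two labels occur. Each label occurs at least $d/6$ times, because $d\le3m/4$. Hence $\Delta'\ge d/24$.

The points of the unit circle at the angles $2\pi t_i/m$ thus form a triangle with two sides of length $\Omega(1)$ and a third of length $\Omega(d/m)$. The determinant of
$$(o,\alpha,\beta)\mapsto(g(t_1),g(t_2),g(t_3))$$
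has absolute value twice the area of this triangle, that is, half the product of its sides. This is $\Omega(d/m)$, and the parameters range over a volume $pm^2/400$. Therefore $\Pr(S\in\mathcal B)=O(1/(nd))$, and the expected share is $O(1/n)$. Proposition 1 gives $2N\cdot O(1/n)\ge m/8$. □

## 5. The cost of fixing the fleet

### 5.1. Overview

Throughout this section, the demands are unit and
$$s=mQ-n,\qquad 20m\le s\le n,\qquad \mu=\min\{Q,n/Q^2\}\ge(\log n)^5. \tag{2}$$
Logarithms are natural, $n$ is sufficiently large and all implied constants are absolute. We set
$$K=\frac nQ,\qquad e=m-K=\frac sQ,\qquad R=\left\lceil\frac{10^4\log n}{\log\mu}\right\rceil .$$
Thus $20K/Q\le e\le K$ and $R=O(\log n)$.

Our random split has nearly full routes almost everywhere. Most of its $e$ spare vehicles serve single customers in $R$ randomly placed runs. Informally, a box must predict the split at two distant places and the number of routes between them, which costs a factor $1/(Q^2e)$. A share $w$ costs a further factor $1/w$. The difficulty is that a circuit need not work with intervals of the tour, so the labels are arbitrary. Section 5.3 shows that only labellings close to unions of intervals matter.

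### 5.2. A random split

Let $M=\lfloor Q/(10R)\rfloor$. Divide the circle into $RM$ *slots* whose lengths differ by at most one, and group them into $R$ *sectors* of $M$ consecutive slots. A slot has length $(10+o(1))K$. Its *core* is obtained by deleting $2Q$ positions from each end. All choices below are uniform and independent.

1. In each sector $i$, choose a slot $\tau_i$. Put into $S$ the first position of its core, every $Q$th position of the core thereafter, and the last position of the core.

2. Add to $S$ a *run* of $r_i$ consecutive positions in that core. Its start $u_i$ is chosen among the first $\lfloor K\rfloor$ positions of the core. For $i<R$, choose $r_i$ in $\{1,\dots,\rho\}$, where $\rho=\lfloor e/(2R)\rfloor$. Choose $r_R$ in $\{0,\dots,\lceil2e\rceil\}$.

3. *Stretch* $i$ consists of the positions between the chosen cores $i$ and $i+1$, with indices modulo $R$. Number sectors $i$ and $i+1$ by consecutive integers and define
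$$\Phi_i(z)=o_i+\beta_iz+\psi_i(z)+\omega_i(z).$$
Choose $o_i$ in $[0,1]$ and $\beta_i$ in $[1/Q+4/Q^2,\,1/Q+5/Q^2]$. The function $\psi_i$ interpolates linearly between values chosen in $[0,3]$ at the multiples of $Q^2$. The function $\omega_i$ interpolates linearly between values chosen in $[0,100/Q]$ at the multiples of $100Q$. Put a position $z$ of the stretch into $S$ when $(\Phi_i(z-1),\Phi_i(z)]$ contains an integer.

A position is *regular* if it lies outside the chosen slots. For such a position, $\Phi$ denotes the function of its stretch. Mark $x\in S$ when $x-Q,\dots,x$ are all regular. We write $\|y\|$ for the distance from $y$ to the nearest integer.

**Proposition 3.**

*(i) $S$ is feasible. Consecutive elements in a stretch are at least $Q-9$ apart. An interval of $\ell$ positions in stretch $i$ contains $\beta_i\ell+O(1)$ elements of $S$.*

*(ii) $|S^\circ|\ge0.9K$.*

*(iii) $\Pr(|S|=m)=\Omega(1/e)$.*

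**Proof.** Each increment $\Phi_i(z)-\Phi_i(z-1)$ lies in $[1/Q,\,1/Q+9/Q^2]$, and $\psi_i,\omega_i$ are bounded. This gives (i). At most $11RK$ positions are not regular, so $|S^\circ|\ge(n-11RK)/Q-2R$, which gives (ii).

Fix all choices except $r_R$. For $r_R=0$,
$$K\le|S|\le K+9K/Q+3R+e/2\le m.$$
Each unit increase of $r_R$ adds zero or one element. The longest run adds at least $2e(1-1/Q)-2\ge e$ elements. Hence some value of $r_R$ gives $|S|=m$. □

### 5.3. The colouring of a box

Fix a box $\mathcal B$. Give position $z$ the *colour* $a$ if some member of $\mathcal B$ has exactly one element in $[z,z+Q-1]$ and that element has label $a$. This is consistent by (B2). Each remaining position takes the colour of the nearest coloured position before it. If no position is coloured, no outcome $S$ belongs to the box and we discard it.

A *cut* is a position $z$ whose colour differs from that of $z-1$. A *defect* is a position $z$ whose label differs from the colour of $z-9$. Colours, cuts and defects depend only on the box.

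**Lemma 1.** *Suppose that the outcome $S$ belongs to $\mathcal B$.*

*(i) If $x\in S$ is regular and $x^-$ precedes it in $S$, the colour of every position in $(x^-,x-9]$ is the label of $x$. There are at least $0.9Q$ such positions. In particular, $x$ is not a defect.*

*(ii) Every regular cut $z$ is within distance 8 of an element of $S$ and satisfies $\|\Phi(z)\|\le10/Q$.*

**Proof.** Let $x^-,x,x^+$ be consecutive elements of $S$ in one stretch. Since $x^+\ge x+Q-9$, each window starting in $(x^-,x-9]$ meets $S$ only in $x$. This gives (i).

For (ii), take $x^-<z\le x$. The margins of length $2Q$ ensure that $x^-,x,x^+$ lie in one stretch. The positions $z-1$ and $z$ cannot both lie in $(x^-,x-9]$, so $x^-=z-1$ or $x\le z+8$. Thus $\|\Phi(z)\|\le9(1/Q+9/Q^2)\le10/Q$. □

**Lemma 2.** *Either $\Pr(w>0)\le n^{-10}$, or the box has the following properties:*

*(a) each of the colours 1 and 3 occupies at least $n/10$ positions;*

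*(b) fewer than $R/100$ sectors contain a cut;*

*(c) there are $O(n\log n/\mu)$ defects.*

**Proof.** (a) If $w>0$, each of the labels 1 and 3 occurs on at least $0.9K/8$ marked elements. By Lemma 1(i), these give disjoint intervals of the same colour, each of length at least $0.9Q$.

(b) Otherwise, choose one cut in each of at least $R/300$ pairwise nonadjacent sectors. If $S\in\mathcal B$, each chosen cut $z$ lies in a chosen slot or has $\|\Phi(z)\|\le10/Q$. This event has probability at most $1/M+20/Q\le\mu^{-1/2}$. For a cut in sector $i$, it depends only on $\tau_i,\Phi_{i-1},\Phi_i$. The events are thus independent, and $\Pr(S\in\mathcal B)\le\mu^{-R/600}\le n^{-10}$.

(c) Suppose there are more than $11RK+120Q^2\log n$ defects. Fix all choices except the functions $\psi_i$. At least $120Q^2\log n$ defects are regular. Divide the regular part of each stretch into pieces at the multiples of $Q^2$.

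A piece with $v$ defects contains an interval $J$ of at most $Q/2$ positions with at least $v/(3Q)$ defects. One of the two random values defining $\psi_i$ on the piece has coefficient at least $1/3$ throughout $J$. Given the other value, each $\Phi(z)$ with $z\in J$ is uniform on an interval of length at least 1. Its fractional part is then below $1/Q$ with probability at least $1/(2Q)$, and this puts $z$ into $S$. These events are disjoint, since $|S\cap J|\le1$. Hence one of them occurs at a defect with probability at least $v/(6Q^2)$.

Alternate pieces use independent values, and we can choose alternate pieces containing at least half of the regular defects. By Lemma 1(i), $\Pr(S\in\mathcal B)\le\exp(-10\log n)$. Finally, $11RK+120Q^2\log n=O(n\log n/\mu)$. □

### 5.4. The expected share of a box

**Lemma 3.** *Every box satisfies $\mathbb E[w]=O(R^{17}/s^2)$.*

**Proof.** Since $w\le n$ and $s\le n$, events of probability $O(n^{-10})$ may be ignored. We therefore assume (a), (b) and (c) of Lemma 2.

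*Step 1: two usable runs.* For $a\in\{1,3\}$, say that a sector has *type* $a$ if neither it nor its neighbours contain a cut, and its colour is $a$. There are at least $R/11-3R/100\ge R/20+1$ sectors of each type. In such a sector, every position which is not a defect has label $a$.

Call a position *good* if, in every interval of its sector that contains it, fewer than one third of the positions are defects. We use the covering argument behind the Hardy–Littlewood maximal inequality. The positions which are not good are covered by intervals of defect density at least $1/3$, and a minimal subcover covers each position at most twice. Their number is therefore at most six times the number of defects.

For $i<R$, the last position of run $i$ takes each value with probability at most $1/(M\lfloor K\rfloor)=O(R/n)$. It thus fails to be good with probability $O(R\log n/\mu)\le\mu^{-1/2}$, independently for different $i$.

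Let $G$ be the event that, for both $a=1$ and $a=3$, some run $i<R$ in a sector of type $a$ ends at a good position. Its complement has probability at most $2\mu^{-R/40}\le n^{-10}$. It remains to bound $\mathbb E[w\mathbf 1_G]$.

*Step 2: three cuts.* Fix the slots $\tau$. Let $b$ be the number of regular cuts and put $B=b+R$. The regular positions form at most $B$ maximal intervals of constant colour. Choose a longest one of colour 2, of length $\ell$, and let $p$ be the index of its stretch. If there is none, then $w=0$. By Lemma 1(i) and the definition of the marks,
$$w=O(B\ell/Q). \tag{3}$$

Let $I=[z_1,z_2)$ be the maximal arc of colour 2 containing the chosen interval. Both $z_1$ and $z_2$ are cuts. Delete $\lceil3n/R\rceil$ positions from each end of the complement of $I$. By (a), the remaining arc contains colours 1 and 3, and hence a cut $z_0$. We choose $z_0$ as a function of $I$ alone. It shares neither a slot nor a stretch with $z_1$ or $z_2$.

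Let $\sigma\in\{0,1,2,3\}$ count those of $z_0,z_1,z_2$ which lie in chosen slots. They lie in distinct slots, because $I$ contains a regular position and its complement has at least $n/5$ positions.

*Step 3: counting routes.* Let $L_{ia}$ be the number of regular positions of colour $a$ in stretch $i$. Let $F_a$ be the number of elements of $S$ with label $a$ in the chosen cores. The former depends only on $\tau$, and the latter only on $\tau$ and the runs. If $S\in\mathcal B$, then (B1), Lemma 1(i) and Proposition 3(i) give
$$m_a=F_a+\sum_i\beta_iL_{ia}+O(B). \tag{4}$$
The error is $O(1)$ for each regular interval of constant colour and for each margin of a chosen slot.

The cores contain $O(RK/Q)$ elements outside the runs, and $\beta_i=1/Q+O(1/Q^2)$. Writing $X_a$ for the number of positions with label $a$ in the runs, we obtain
$$X_a=m_a-\frac1Q\sum_iL_{ia}+O(BK/Q). \tag{5}$$

For $a\in\{1,3\}$, take a sector of type $a$. One of the two stretches meeting it, say stretch $k_a$, has at least $n/(3R)$ regular positions, and all its positions have colour $a$. The indices $p,k_1,k_3$ are distinct.

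*Step 4: exposing the choices.* With $\tau$ fixed, we reveal the other choices in five stages. At each stage, we bound the conditional probability of a condition which is necessary for $\{S\in\mathcal B\}\cap G$ and involves only the choices revealed so far.

(i) *The runs.* Fix sectors $i,j<R$ of types 1 and 3, all the starts, and all lengths except $r_i,r_j$. Compare two pairs $(r_i,r_j)$ for which both runs end at good positions and (5) holds for $a=1,3$. Let $\Delta_i,\Delta_j$ be the absolute differences of their coordinates.

Suppose $\Delta_i\ge\Delta_j$. The two versions of run $i$ differ in an interval which is empty or contains a good position, so at least $2\Delta_i/3$ of its positions have label 1. For run $j$, at most $\Delta_j/3$ of the differing positions have label 1. The two values of $X_1$ thus differ by at least $\Delta_i/3$, and (5) gives $\Delta_i=O(BK/Q)$. If $\Delta_j\ge\Delta_i$, we use $X_3$ instead.

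Only $O((BK/Q)^2)$ of the $\rho^2$ pairs are therefore possible. Summing over $i,j$, the probability that $G$ and (5) hold is
$$O\!\left(\frac{B^6K^2}{Q^2e^2}\right).$$

(ii) *The slope $\beta_p$.* Reveal all $\psi_i$ and all slopes except $\beta_p,\beta_{k_1},\beta_{k_3}$. For $a=2$, equation (4) does not involve the last two, and $L_{p2}\ge\ell$. It confines $\beta_p$ to an interval of length $O(B/\ell)$, which has probability $O(BQ^2/\ell)$.

There is a *special case*, in which $z_1$ and $z_2$ are regular and lie in the same stretch. The complement of $I$ is too long to fit into a stretch, so $I$ is then the chosen interval and $z_2-z_1=\ell$. Lemma 1(ii) and $0\le\omega_p\le100/Q$ give
$$\|\beta_p\ell+\psi_p(z_2)-\psi_p(z_1)\|\le120/Q.$$
As $\beta_p\ell$ is already confined to an interval of length $O(B)$, the probability improves by a factor $1/Q$, to $O(BQ/\ell)$.

(iii) *The slopes $\beta_{k_1},\beta_{k_3}$.* For $a=1,3$, equation (4) confines $\beta_{k_a}$ to an interval of length $O(BR/n)$. The joint probability is $O(B^4Q^2/K^2)$.

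(iv) *The offsets.* Each regular $z\in\{z_0,z_1,z_2\}$, lying in stretch $i$, requires
$$\|o_i+\beta_iz+\psi_i(z)\|\le110/Q.$$
Outside the special case, these conditions involve $3-\sigma$ distinct offsets and have probability $O(Q^{\sigma-3})$. In the special case, we omit $z_2$ and lose the factor gained in (ii).

(v) *The functions $\omega_i$.* All $b$ regular cuts must satisfy Lemma 1(ii). If this is possible, there are $O(1)$ of them in a stretch between consecutive multiples of $100Q$, since each is close to an element of $S$. We can thus select $\Omega(b)$ cuts which depend on disjoint sets of interpolation values.

At a selected cut $z$, one value has coefficient at least $1/2$. Given the other, $\Phi(z)$ is uniform on an interval of length between $50/Q$ and $100/Q$. So $\|\Phi(z)\|\le10/Q$ has probability at most $2/5$. The joint probability is at most $2^{-cb}$, for an absolute constant $c>0$.

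Multiplying (3) by these five bounds gives
$$\mathbb E[w\mathbf 1_G\mid\tau]
=O\!\left(\frac{B\ell}{Q}\cdot\frac{B^6K^2}{Q^2e^2}\cdot\frac{BQ^2}{\ell}\cdot\frac{B^4Q^2}{K^2}\cdot Q^{\sigma-3}\cdot2^{-cb}\right)
=O\!\left(\frac{B^{12}Q^\sigma}{2^{cb}s^2}\right). \tag{6}$$

*Step 5: averaging over the slots.* Fix $b$ and $\sigma$. Call a slot *heavy* if it contains more than $b$ cuts. Every $\tau$ with $b$ regular cuts chooses all the heavy slots. If such a $\tau$ exists, there are thus at most $R$ heavy slots and at most $(R+1)b$ cuts outside them.

It follows that only $O(B^2)$ maximal arcs of constant colour meet a slot which is not heavy. The arc $I$ is always one of these. For each candidate, the probability that $\sigma$ of its three cuts lie in distinct chosen slots is $O(M^{-\sigma})=O((B/Q)^\sigma)$. The given values of $b$ and $\sigma$ therefore occur with probability $O(B^5Q^{-\sigma})$. With (6),
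$$\mathbb E[w\mathbf 1_G]=O\Big(s^{-2}\sum_{b\ge0}(b+R)^{17}2^{-cb}\Big)=O(R^{17}/s^2).\qquad\square$$

### 5.5. The lower bound

**Theorem 2.** *Take unit demands, assume (2) and let $n$ be sufficiently large. Then Split$(T)$ has a circuit of size $O(ns)$, and every circuit solving it has*
$$\Omega\!\left(ns\left(\frac{\log\mu}{\log n}\right)^{17}\right)$$
*additions. In particular, for fixed $\varepsilon>0$, $n^\varepsilon\le Q\le n^{1/2-\varepsilon}$ and $20m\le s\le n$, the least size is $\Theta(ns)$.*

**Proof.** We have $h_0=Q\le m\le s$ and $Q(m-\kappa+1)\le s+Q$. Proposition 2(i) thus gives the upper bound.

For a circuit with $N$ additions, Propositions 1 and 3 show that the expected total share of its $2N$ boxes is $\Omega(K/e)$. By Lemma 3,
$$N=\Omega\!\left(\frac{Ks^2}{eR^{17}}\right)=\Omega\!\left(\frac{ns}{R^{17}}\right).$$
In the last case of the statement, $\mu\ge n^\varepsilon$, so $R$ is bounded in terms of $\varepsilon$. □

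## 6. Comparison with other variants and methods

### 6.1. Limiting the fleet

The runs of Section 5 are needed only because every vehicle must be used. The next result shows that this requirement changes the complexity.

**Proposition 4.** *With unit demands and $n=KQ$ for an integer $K\ge2$, the limited problem has a circuit of size $O(nK+K^3\log K)$.*

**Proof.** Use the blocks $((j-1)Q,jQ]$. Since $\delta\ge0$, some optimal split is minimal under inclusion, and so has one or two elements in each block. The feasible splits with one element per block are the $Q$ arithmetic progressions of difference $Q$. They take $O(n)$ gates in total.

For $j<j'\le j+K$, let $A(j,j')$ be the least cost of a walk with one position in each of the blocks $j,\dots,j'$, charging for both ends. Suffix minima give all these values with $O(nK)$ gates. A minimal split whose doubly occupied blocks are $j_1<\dots<j_r$ costs at least
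$$\sum_{i=1}^rA(j_i,j_{i+1}),\qquad j_{r+1}=j_1+K.$$
Conversely, such a sum is the cost of a closed walk of $K+r$ steps, because a walk may step between any two positions of a block. It remains to minimise over $1\le r\le\min\{m-K,K\}$. This is a shortest path problem on $2K$ nodes with a bound on the number of arcs, which repeated $(\min,+)$ squaring solves with $O(K^3\log K)$ gates. □

**Table 1.** Circuit sizes for unit demands, with $Q=\Theta(n^{1/2-\varepsilon})$ dividing $n$, $m=\lceil1.1\,n/Q\rceil$ and fixed $0<\varepsilon<1/6$.

| Tour | Number of routes | Size |
|---|---|---|
| First customer given | Exactly $m$ | $O(n^{3/2+\varepsilon})$ |
| Circular | Free | $O(n^{3/2-\varepsilon})$ |
| Circular | At most $m$ | $O(n^{3/2+3\varepsilon}\log n)$ |
| Circular | Exactly $m$ | $\Theta(n^2)$ |

On these instances, the quadratic cost arises only when both features of the formulation in [5] are present.

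### 6.2. Lagrangian relaxation

Theorem 2 does not extend to algorithms which adapt a multiplier to the costs. Vidal [3] pointed to relaxing the fleet constraint, and to algorithms for Monge graphs, as ways of accelerating the split. Consider a complete acyclic graph on $0,\dots,n$ whose weights satisfy
$$W(a,c)+W(b,d)\le W(a,d)+W(b,c)\qquad(a<b<c<d).$$
Chi and Lian [12, Theorem 1.2] find a cheapest path from $0$ to $n$ with a prescribed number of arcs in $O(n\log n)$ arithmetic operations, comparisons and weight queries, by searching for a Lagrangian multiplier.

For unit demands, take $W(i,j)=\delta_j+\Lambda\max\{0,j-i-Q\}$ with $\Lambda>\sum_i\delta_i$. The inequality holds by convexity. Trying $Q$ starts then solves *Split*$(T)$ in $O(nQ\log n)$ time. On the instances of Table 1, this beats every pure dynamic program by a factor $\Omega(m/\log n)$.

## 7. Conclusion

In this paper, we determined the cost of solving the split problem of Bouzid et al. by pure dynamic programming, for unit demands with $n^\varepsilon\le Q\le n^{1/2-\varepsilon}$ and $20m\le s\le n$. Each unit of unused capacity costs $\Theta(n)$ operations. When $s=\Theta(n)$, passing from a feasible split to an optimal one in this model multiplies the $O(n(m+h))$ bound of [5] by a factor of order $h$. Lagrangian methods escape this limit, which supports their use for the problem.

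The bounds are asymptotic, and their constants are too weak to predict running times on benchmark instances. Apart from the instances of Theorem 1, we have not obtained tight bounds for $s<20m$, for $s>n$, or for capacities above $\sqrt n$. Whether some instance requires substantially more than $n^2$ gates also remains open.
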